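# The Smallest Bias of a Fit with Multiplicative Normalization Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

The $t_0$-method removes the leading bias from fits to data with normalization uncertainties. We ask how small the remaining bias can be made by any method whose mean squared error exceeds the $t_0$ variance by at most a small fixed fraction. We consider linear fits to independent experiments, with errors of small size $\Delta$, when only the mean and variance of each normalization are known. For one point per experiment, a connected fit and generic uncertainties, the least worst-case bias is either zero or of exact order $\Delta^\kappa$, where the integer $\kappa$ is computed from the design of the fit. Two measurements of one quantity have an irreducible bias of order $\Delta^4$, while three have none. With $p$ parameters and $n>p$ experiments in general position, the bias can be removed if and only if $n\ge 2p+1$. For measurements of two quantities and their sum, the order $\Delta^3$ achieved by the $t_0$-method is optimal. We also find how many independent bins can be summed before the $t_0$ error becomes unattainable, and extend the bounds to data sets with many points.

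## 1 Introduction

A global fit combines experiments of very different precision, and its accuracy depends on weighting them correctly. When part of the error is a normalization uncertainty, the correct weights depend on the quantities being measured, and must be taken from the data. Doing this point by point gives the d'Agostini bias [2]. The NNPDF Collaboration [1] showed that two natural remedies fail for several experiments, and proposed to evaluate the covariance matrix at the result $t_0$ of a previous fit, iterating to self-consistency. A similar iteration appears in [3], and its fixed point is the quasi-likelihood estimator [4].

The main test of bias in [1] is whether measurements with equal uncertainties receive equal weights. In the stricter sense of an average over repeated experiments a small bias remains, as Lista found numerically for two measurements [5]. Corrections for the leading bias are known for averages with asymmetric errors [6], generalized linear models [7] and general estimating equations [8]. They do not tell us where such improvement must stop.

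Exactly unbiased estimators in linear models have been studied since the 1960s; see Lei and Wooldridge [9]. Their representation theorems allow arbitrary dependence between the errors, and the class is larger when the errors are independent [10]. Lower bounds on the trade-off between bias and variance are known in nonparametric and high-dimensional models [11, 12]. We know of no previous determination of the least bias compatible with the $t_0$ variance, even for two measurements.

Here we determine its order for linear fits with small errors, when the normalization distributions are known through their first $r$ moments. For one point per experiment, the answer depends on the consistency checks among the data. Suppose that every check is a sum of checks, each involving only experiments which the fit could do without. Then a simple formula is exactly unbiased and attains the $t_0$ variance to leading order. Otherwise, for a connected fit with generic uncertainties, every method of nearly this precision has a worst-case bias of order at least $\Delta^\kappa$, and this order can be attained.

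In Sect. 2 we define the problem and compute the bias of the $t_0$-method. In Sect. 3 we construct the exactly unbiased fits. In Sect. 4 we introduce $\kappa$ and prove the lower bound, and in Sect. 5 we give a method which attains it. In Sect. 6 we evaluate $\kappa$ for several families of fits. Finally, in Sect. 7 we consider large data sets, where the bound on the bias becomes a limit on precision itself.

## 2 Bias and Precision

### 2.1 Normalization uncertainties

Consider $n$ experiments which measure $t=A\theta$. The *design* $A$ is an $n\times p$ matrix of rank $p<n$, and $\theta$ lies in a closed ball $\Theta\subset\mathbb R^p$. We wish to determine $g\cdot\theta$, with $g\neq0$. The data are

$$m_i=N_it_i+\Delta\sigma_iZ_i,\qquad N_i=1+\Delta s_i\xi_i. \tag{1}$$

Here $\sigma_i,s_i>0$ are fixed, $\Delta\le1$ sets the size of the errors, and all the $Z_i,\xi_i$ are independent. The $Z_i$ are standard Gaussian.

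Fix $r\ge2$. We call the law $\nu$ of the $\xi_i$ *admissible* if each $\xi_i$ has the same first $r$ moments as a standard Gaussian, and $\langle e^{|\xi_i|}\rangle\le10$. The last condition only controls the tails. A normalization quoted as a central value and a standard deviation corresponds to $r=2$.

The variance of $m_i$ is $\Delta^2v_i$, where $v_i=\sigma_i^2+s_i^2t_i^2$. A linear combination $y\cdot m$ is unbiased for $u\cdot\theta$ when $y$ belongs to

$$Y_u=\{y\in\mathbb R^n:A^Ty=u\}.$$

If $t_0$ were the true value, the fit would use the weights $w(\theta)\in Y_g$ which minimize $\sum_i v_iy_i^2$. Writing $v$ also for the diagonal matrix of the $v_i$, we have

$$v\,w=A\bar g,\qquad \bar g=(A^Tv^{-1}A)^{-1}g,\qquad V(\theta)\equiv\sum_iv_iw_i^2=\bar g\cdot g. \tag{2}$$

We call $\Delta^2V$ the $t_0$ variance.

A *method* is any measurable function $f(m)$. It may depend on everything except $\theta$ and $\nu$. Its bias and mean squared error are

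$$\beta(\theta,\nu)=\langle f\rangle-g\cdot\theta,\qquad {\rm MSE}(\theta,\nu)=\langle(f-g\cdot\theta)^2\rangle.$$

A subscript $0$ on these quantities, or on an average, means that $\nu$ is Gaussian. A method is *$\eta$-efficient* if ${\rm MSE}\le(1+\eta)\Delta^2V$ for all $\theta\in\Theta$ and all admissible $\nu$. The quantity we study is

$$B_\eta(\Delta)=\inf_{f\ \eta\text{-efficient}}\ \sup_{\theta,\nu}|\beta(\theta,\nu)|. \tag{3}$$

This covers Monte Carlo methods too, since averaging over their random numbers preserves the bias and cannot increase the MSE.

Constants below may depend on $A,g,\sigma,s,r,\Theta$, and in upper bounds on $\eta$, but never on $\Delta$. "Generic" means outside the zero set of a nonzero polynomial.

### 2.2 The bias of the $t_0$-method

Put $\delta=m-t$ and $L=(A^Tv^{-1}A)^{-1}A^Tv^{-1}$. Since $LA=1$, the self-consistent fit satisfies

$$\hat\theta-\theta=L(\hat\theta)\,\delta. \tag{4}$$

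The implicit function theorem gives a smooth solution for $m$ near $A\Theta$. Other data are exponentially improbable, and any rule of polynomial growth may be used for them.

The first order term in $g\cdot\hat\theta$ is $w\cdot\delta$. The second is $\sum_k(L\delta)_k\,(\partial_kw\cdot\delta)$, with mean $\Delta^2\sum_k(Lv\,\partial_kw)_k$. This vanishes because $A^T\partial_kw=0$. Thus the $t_0$-method has

$$\beta=O(\Delta^3),\qquad {\rm MSE}=\Delta^2V+O(\Delta^3).$$

For $n$ measurements of one quantity $t$, Lagrange inversion of Eq. (4) gives the order $k$ term as $\partial_t^{k-1}(w(t)\cdot\delta)^k/k!$, at fixed $\delta$. Hence

$$\beta=\frac{\Delta^3t^3}{6}\sum_is_i^3\langle\xi_i^3\rangle\,(w_i^3)''+O(\Delta^4). \tag{5}$$

The $w_i$ are bounded rational functions of $t$. So for $r=2$ the worst-case bias is of exact order $\Delta^3$ unless all the weights are constant.

## 3 Exactly Unbiased Fits

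### 3.1 One quantity

Suppose that $n\ge3$ experiments measure the same $t$. Let $\bar m$ be their unweighted mean, and $\bar m_{ij}$ the mean with experiments $i$ and $j$ omitted. Consider

$$f=\bar m+\frac1n\sum_{i<j}\big[w_i(\bar m_{ij})-w_j(\bar m_{ij})\big](m_i-m_j). \tag{6}$$

Replacing each $\bar m_{ij}$ by $t$ would give the ideal average $w(t)\cdot m$. Moreover, each bracket is independent of the difference which it multiplies, and that difference has mean zero. So Eq. (6) is exactly unbiased.

Estimating weights from independent data is a familiar device [13], and Hansen uses a product of this kind in [10]. Our concern is to find when it works, and whether anything else works when it does not.

### 3.2 More than one quantity

A *check* is a vector $\rho$ with $A^T\rho=0$, so that $\rho\cdot m$ has mean zero for every $\theta$. The checks form a space of dimension $d=n-p$. We call a check *spare* if the experiments with $\rho_i=0$ suffice to determine $\theta$, that is, if their rows of $A$ span $\mathbb R^p$.

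**Theorem 1.** *If the spare checks span the space of checks, there is a method with $\beta=0$ for every $\Delta$, $\theta$ and admissible $\nu$, and with ${\rm MSE}=\Delta^2V+O(\Delta^4)$ uniformly in $\theta\in\Theta$ and $\nu$.*

*Proof.* Choose a basis of spare checks $\rho^j$ and a fixed $w^0\in Y_g$, and write

$$w(\theta)=w^0+\sum_{j=1}^dh_j(\theta)\rho^j. \tag{7}$$

Extend the $h_j$ from $\Theta$ to bounded Lipschitz functions. Let $\tilde\theta^j$ be a linear unbiased estimate of $\theta$ from the experiments absent from $\rho^j$, and take

$$f=w^0\cdot m+\sum_jh_j(\tilde\theta^j)\,\rho^j\cdot m .$$

Then

$$f-g\cdot\theta=w\cdot\delta+\sum_j[h_j(\tilde\theta^j)-h_j(\theta)]\,\rho^j\cdot\delta .$$

By independence, each term in the sum has mean zero and variance $O(\Delta^4)$. Its covariance with $w\cdot\delta$ is $\Delta^2\langle h_j(\tilde\theta^j)-h_j(\theta)\rangle\sum_iv_iw_i\rho^j_i$, which vanishes by Eq. (2). ∎

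## 4 The Irreducible Bias

### 4.1 Two experiments

For two measurements of one quantity there is no nonzero spare check. We first outline, for $r=2$, why no other construction can succeed.

Given a method $f$, define its average over Gaussian replicas generated about an arbitrary point $x$:

$$G(x)=(Tf)(x)\equiv\big\langle f\big((N_ix_i+\Delta\sigma_iZ_i)_i\big)\big\rangle_0. \tag{8}$$

Efficiency forces $\nabla G$ to be close to $w$ on the line $x_1=x_2=t$. The derivatives $\partial_i^3G$ and $\partial_i^4G$ measure the response to moments which we do not know. If the bias is always at most $B$, they are $O(B/\Delta^4)$ on this line. Now

$$(y_1+y_2)^3(y_1-y_2)=2(y_1+y_2)(y_1^3-y_2^3)-(y_1^4-y_2^4). \tag{9}$$

Replace $y_i$ by $\partial_i$, so that $y_1+y_2$ becomes $d/dt$, and apply both sides to $G$. After smearing in $t$, the left side is close to $(w_1-w_2)'''$, while the right side is $O(B/\Delta^4)$. Unless the weights are constant, $B$ must be at least of order $\Delta^4$.

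We now show that an identity of this type exists whenever Theorem 1 does not apply, and make the estimates precise.

### 4.2 The bias exponent

Call a monomial $y^\alpha$, or its index $\alpha$, *hidden* if $\alpha\ne0$ and every nonzero $\alpha_i$ exceeds $r$.

**Definition.** The *bias exponent* $\kappa$ is the least $k$ such that, for generic $u$, some linear combination of hidden monomials of degree at most $k$ restricts to a nonconstant affine function on $Y_u$. If there is no such $k$, then $\kappa=\infty$.

Clearly $\kappa\ge r+1$. To compute it, let the columns of $R$ be a basis of checks, and parametrize $Y_u$ by

$$y=A(A^TA)^{-1}u+Rz,\qquad z\in\mathbb R^d .$$

The hidden monomials of degree at most $k$ become polynomials in $z$. The condition is that their rank modulo constants exceed their rank modulo affine functions. Their coefficients are polynomial in $u$, so both ranks are constant for generic $u$.

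**Lemma 1.** *The exponent $\kappa$ is infinite if and only if the spare checks span the space of checks.*

*Proof.* If $\rho$ is spare, some $y\in Y_u$ vanishes on the support of $\rho$. At this point every hidden monomial has zero derivative along $\rho$. So if the spare checks span, any combination of hidden monomials which is affine on $Y_u$ is constant.

Otherwise, choose a nonzero check $c$ orthogonal to all spare checks. Take $u$ outside every proper subspace spanned by rows of $A$. Let $\mathcal P$ be the ring of polynomial functions on $Y_u$, and $\mathcal H$ the subring spanned by $1$ and the hidden monomials. It suffices to show that the nonconstant function $c\cdot y$ lies in $\mathcal H$.

Let $S$ be any set of experiments whose rows span $\mathbb R^p$, and put $M_S=\prod_{i\in S}y_i^{r+1}$. All checks vanishing on $S$ are spare, and hence orthogonal to $c$. Therefore $c$ is the sum of a vector in the range of $A$ and a vector supported on $S$. On $Y_u$, then, $c\cdot y$ is an affine function of the $y_i$ with $i\in S$, so

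$$M_S\;c\cdot y\in\mathcal H. \tag{10}$$

By the choice of $u$, the support of any complex solution of $A^Ty=u$ is such a set $S$. Thus the $M_S$ have no common complex zero on $Y_u$, and by the Nullstellensatz they generate the unit ideal of $\mathcal P$.

Let $I$ be the ideal which they generate in $\mathcal H$. The module $\mathcal P$ is generated over $\mathcal H$ by the finitely many monomials with all exponents at most $r$, and $I\mathcal P=\mathcal P$. Nakayama's lemma gives $e\in I$ with $(1-e)\mathcal P=0$, so $1\in I$. Equation (10) now gives $c\cdot y\in\mathcal H$. ∎

We call the design *connected* if the space of checks is not the direct sum of subspaces supported on two complementary nonempty sets of experiments. A design which is not connected simply splits into independent fits.

**Theorem 2.** *Suppose that the spare checks do not span, so that $\kappa<\infty$.*

*(a) For every $\eta>0$, $B_\eta(\Delta)=O(\Delta^\kappa)$ as $\Delta\to0$.*

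*(b) If the design is connected and $(\sigma,s)$ is generic, there are $\eta_0,c_0>0$ such that $B_\eta(\Delta)\ge c_0\Delta^\kappa$ for all $\eta\le\eta_0$ and all sufficiently small $\Delta$.*

We prove (b) in the rest of this section, and (a) in Sect. 5.

### 4.3 The lower bound

Solve the linear equations in the definition of $\kappa$ over the rational functions of $u$, and clear denominators. Since $z=(R^TR)^{-1}R^Ty$, we obtain a polynomial identity

$$\sum_{\alpha\ \rm hidden,\ |\alpha|\le\kappa}q_\alpha(A^Ty)\,y^\alpha=P_0(A^Ty)+P(A^Ty)\cdot y, \tag{11}$$

where $P$ is a nonzero polynomial whose values are checks. Taking a homogeneous component, we may assume that $P$ and $P_0$ are homogeneous of degrees $l$ and $l+1$. The right side is nonzero and the left has no terms of degree at most $r$, so $l\ge r$. Define

$$J(\theta)=P(\partial_\theta)\cdot w(\theta). \tag{12}$$

**Lemma 2.** *Suppose that $J\not\equiv0$ and that no row of $A$ vanishes. There are constants $C_1,C_2,C_3$, a probability density $\pi$ on $\Theta$, and signed measures $\mu_\Delta$ on admissible pairs $(\theta,\nu)$, of total mass zero and total variation at most $C_3$, such that every method with finite MSE satisfies*

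$$\frac12\le C_1\int\pi\Big[(1+C_2\Delta^2)\frac{{\rm MSE}_0}{\Delta^2}-V\Big]d\theta+\Delta^{-\kappa}\int\beta\,d\mu_\Delta. \tag{13}$$

*Proof.* Since $f$ is square integrable under a nondegenerate Gaussian, $G=Tf$ is smooth near $A\Theta$ and may be differentiated under the integral. Put $b(\theta)=\nabla G(A\theta)$.

*First derivatives.* The Gaussian family in Eq. (8) has a diagonal Fisher matrix, whose entries at $x=t$ are

$$\frac1{\Delta^2v_i}+\frac{2s_i^4t_i^2}{v_i^2}\le\frac{1+C_2\Delta^2}{\Delta^2v_i}.$$

The Cramér–Rao inequality gives $\sum_i v_ib_i^2\le(1+C_2\Delta^2){\rm MSE}_0/\Delta^2$. Also $G(A\theta)=g\cdot\theta+\beta_0$, so $A^Tb=g+\nabla\beta_0$. With Eq. (2), this yields

$$\sum_iv_i(b_i-w_i)^2\le(1+C_2\Delta^2)\frac{{\rm MSE}_0}{\Delta^2}-V-2\bar g\cdot\nabla\beta_0. \tag{14}$$

*Hidden derivatives.* Multiplying $x_i$ by $1+\Delta s_i\tau$ in Eq. (8) is equivalent to replacing the Gaussian density $\phi(\xi_i)$ by

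$$\frac1{1+\Delta s_i\tau}\,\phi\Big(\frac{\xi_i-\tau}{1+\Delta s_i\tau}\Big).$$

Its $j$th derivative at $\tau=0$ is $p_{ij}\phi$, where $p_{ij}$ is a polynomial of degree at most $2j$ with coefficients bounded uniformly in $\Delta$. The $k$th moment of this density is a polynomial of degree at most $k$ in $\tau$. Hence, for $j>r$, the moments of $p_{ij}\phi$ of orders $0,\dots,r$ vanish.

Let ${\rm He}$ be the monic Hermite polynomial of degree $2\kappa+2$ for the weight $\phi$. For $r<j\le\kappa$ the polynomials ${\rm He}\pm p_{ij}$ are uniformly bounded below. So for a small fixed $\epsilon_0$ the functions

$$\nu_{ij}^\pm=\phi\,[1+\epsilon_0({\rm He}\pm p_{ij})]$$

are admissible probability densities, and $p_{ij}\phi=(\nu^+_{ij}-\nu^-_{ij})/2\epsilon_0$. We apply this in each of the $e$ coordinates where a hidden index $\alpha$ is nonzero, keeping the others Gaussian. For $|\alpha|\le\kappa$ this gives

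$$\prod_i(\Delta s_it_i)^{\alpha_i}\;\partial^\alpha G(A\theta)=(2\epsilon_0)^{-e}\sum_{\nu}\pm\,\beta(\theta,\nu). \tag{15}$$

The sum is over $2^e$ admissible laws. Its signs add to zero, which is why $g\cdot\theta$ drops out.

*The identity.* The rational function $J$ is nonzero somewhere in the interior of $\Theta$ where all $t_i\neq0$. Choose a smooth density $\pi$ with compact support in this open set, and a smooth $\psi$ with compact support in $\{\pi>0\}$, such that $\int\psi J=1$.

Replace $y$ by $\partial_x$ in Eq. (11) and apply it to $G$. On $x=A\theta$ the operator $A^T\partial_x$ becomes $\partial_\theta$, and $P_0(\partial_\theta)$ annihilates $g\cdot\theta$. Integrating by parts against $\psi$,

$$1=\int[P(-\partial)\psi]\cdot(w-b)-\int[P_0(-\partial)\psi]\,\beta_0+\sum_\alpha\int[q_\alpha(-\partial)\psi]\,\partial^\alpha G(A\theta). \tag{16}$$

The first term is at most $\frac12+C_1\int\pi\sum_i v_i(b_i-w_i)^2$. Insert Eq. (14), and write its last term as $2C_1\int{\rm div}(\pi\bar g)\,\beta_0$. Insert Eq. (15) into the last term of Eq. (16). Each term linear in $\beta$ is now an integral against a measure of total mass zero and total variation $O(\Delta^{-\kappa})$, independent of $f$. This is Eq. (13). ∎

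For an $\eta$-efficient method, the first term on the right of Eq. (13) is at most $C(\eta+\Delta^2)$. Once this is below $1/4$, we have $\sup|\beta|\ge\Delta^\kappa/4C_3$. This proves the bound of Theorem 2(b) whenever $J\not\equiv0$.

Note that efficiency was needed only for Gaussian normalizations. The laws which expose the bias may also be taken as close to Gaussian as we wish, at the cost of a smaller $c_0$.

### 4.4 Generic uncertainties

**Lemma 3.** *For a connected design, $J\not\equiv0$ for generic $(\sigma,s)$.*

*Proof.* Connectedness implies that no row of $A$ or $R$ vanishes. Regard $w$ as a function of independent variables $v_i$. With $\Gamma=R(R^TvR)^{-1}R^T$,

$$w=w^0-\Gamma vw^0,\qquad \partial w_j/\partial v_i=-\Gamma_{ji}w_i. \tag{17}$$

If $w_j\equiv0$ and $w_i\not\equiv0$, then $\Gamma_{ji}\equiv0$. The range of $\Gamma$ is the space of checks, so $\Gamma$ cannot be block diagonal. Since $w\neq0$, no $w_i$ vanishes identically. It follows that $c\cdot w$ is nonconstant for every nonzero check $c$, since otherwise Eq. (17) would give $\Gamma c=0$.

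The common denominator of the weights is

$$\Psi(v)=\det(R^TvR)=\sum_{|S|=d}(\det R_S)^2\prod_{i\in S}v_i ,$$

where $R_S$ consists of the rows in $S$. It depends on every $v_i$. It is also irreducible, by a standard argument (see [14]). Indeed, two nonconstant factors would be homogeneous in disjoint sets of variables. The ranks of the corresponding sets of rows of $R$ would equal their degrees, and so add to $d$, splitting the space of checks.

Thus $c\cdot w=U/\Psi$, where $U$ has degree $d$ and is not divisible by $\Psi$. For any multi-index $\gamma$,

$$\Psi^{|\gamma|+1}\,\partial_v^\gamma(c\cdot w)\equiv(-1)^{|\gamma|}|\gamma|!\;U\prod_i(\partial_i\Psi)^{\gamma_i}\pmod\Psi. \tag{18}$$

The prime $\Psi$ divides no factor on the right. So no partial derivative of $c\cdot w$ vanishes identically.

Now fix $\theta$ with all $t_i\ne0$, and trade $(\sigma_i^2,s_i^2)$ for the independent variables $v_i$ and $a_i=2s_i^2t_i$. Write $P(A^Ta)=\sum_{|\gamma|=l}c_\gamma a^\gamma$, where the $c_\gamma$ are checks, not all zero. By the chain rule $J$ is a polynomial in $a$, whose part of degree $l$ is

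$$\sum_\gamma a^\gamma\,\partial_v^\gamma(c_\gamma\cdot w).$$

Terms containing a second derivative of some $v_i(\theta)$ have lower degree. The displayed expression is nonzero, so $J(\theta)$ is a nonzero rational function of the uncertainties. ∎

## 5 Fitting with Minimal Bias

We now prove Theorem 2(a). For later use we construct a method with bias $O(\Delta^k)$ for any finite $k$ with $3\le k\le\kappa$.

### 5.1 Choosing the weights

We first find a smooth, compactly supported $F$, independent of $\Delta$, such that on $\Theta$

$$F(A\theta)=g\cdot\theta,\qquad|\nabla F(A\theta)-w(\theta)|\le\epsilon,\qquad\partial^\alpha F(A\theta)=0\quad(\alpha\text{ hidden},\ |\alpha|<k), \tag{19}$$

where $\epsilon>0$ is arbitrary.

Take a check $\rho$ and a generic $u$. On $Y_u$, the span of $1$ and the hidden monomials of degree below $k$ meets the affine functions only in the constants. Hence there is a linear functional $\Phi$, on polynomials of degree below $k$ on $Y_u$, which vanishes on this span and acts on affine functions as the derivative along $\rho$. Any such functional is a finite combination of evaluations, with coefficients $a_j$, at points $y^j\in Y_u$. Put

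$$F_{u,\rho}(x)=\sum_ja_je^{y^j\cdot x},\qquad\text{so that}\qquad\partial^\alpha F_{u,\rho}(A\theta)=e^{u\cdot\theta}\,\Phi(y^\alpha)\quad(|\alpha|<k). \tag{20}$$

On $x=A\theta$ this function vanishes, together with its hidden derivatives of order below $k$, and its gradient is $e^{u\cdot\theta}\rho$.

The exponentials $e^{u\cdot\theta}$, with $u$ in any nonempty open set, span a dense subspace of $C(\Theta)$. Indeed, a measure annihilating them has an entire Laplace transform which vanishes on an open set, and so is zero. Expand $w$ as in Eq. (7), in any basis of checks, and approximate each $h_j$ by a finite sum of exponentials. Adding the corresponding $F_{u,\rho^j}$ to $w^0\cdot x$, and cutting off away from $A\Theta$, gives Eq. (19).

### 5.2 Removing the known moments

We correct for the Gaussian part of the bias by iterating the replica average, as in the iterated bootstrap [15]:

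$$f=\sum_{j=0}^{k-1}(1-T)^jF,\qquad Tf=F-(1-T)^kF. \tag{21}$$

Call a family of functions *regular* if each derivative has a polynomial bound uniform in $\Delta$. Taylor expansion of Eq. (8) in $\Delta$ has no linear term, so $\Delta^{-2}(1-T)$ preserves regularity. Therefore $f=F+O(\Delta^2)$ and $Tf=F+O(\Delta^{2k})$, with all derivatives. In particular,

$${\rm MSE}=\Delta^2\sum_iv_i\,[\partial_iF(A\theta)]^2+O(\Delta^3),$$

so $f$ is $\eta$-efficient for small $\epsilon$ and $\Delta$.

To compute its bias, define $c_{ij}$ by the triangular system

$$\langle\xi_i^e\rangle=\sum_{j=0}^e\binom ej c_{ij}\,\langle N_i^j\xi_i^{e-j}\rangle_0,\qquad 0\le e<k. \tag{22}$$

Its entries are bounded and its diagonal entries $\langle N_i^e\rangle_0$ are at least one. So the $c_{ij}$ are bounded uniformly in $\Delta$ and $\nu$. Moreover $c_{i0}=1$, and $c_{ij}=0$ for $1\le j\le r$. For any regular $H$,

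$$\langle H(N)\rangle=\sum_{0\le\alpha_i<k}\ \prod_i\frac{c_{i\alpha_i}(\Delta s_i)^{\alpha_i}}{\alpha_i!}\;\partial_\lambda^\alpha\big\langle H((\lambda_iN_i)_i)\big\rangle_0\Big|_{\lambda=1}+O(\Delta^k). \tag{23}$$

Indeed, Eq. (22) and independence make this exact for polynomials of degree below $k$. The Taylor remainder of $H$ about $N=1$ has derivatives of order $j\le k$ with mean absolute value $O(\Delta^{k-j})$, and so contributes $O(\Delta^k)$ to each side.

Take $H(N)$ to be the mean of $f(m)$ at fixed normalizations. The Gaussian average in Eq. (23) is then $Tf((\lambda_it_i)_i)$. The term $\alpha=0$ gives $g\cdot\theta+O(\Delta^{2k})$. Every other nonzero term has a hidden index, and is $O(\Delta^k)$ by Eqs. (19) and (21). Thus $\beta=O(\Delta^k)$ uniformly, which completes the proof of Theorem 2. ∎

For two measurements of one quantity and $r=2$, no approximation is needed. With $\bar x=(x_1+x_2)/2$ and $h=w_1-\frac12$, the function

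$$F=\bar x+h(\bar x)(x_1-x_2)-\tfrac18h''(\bar x)(x_1-x_2)^3$$

is regular and satisfies Eq. (19) with $k=4$ and $\epsilon=0$. One correction, $f=2F-TF$, already gives bias $O(\Delta^4)$.

## 6 Determining $\kappa$

### 6.1 One check

Suppose that $d=1$ and that the check $\rho$ involves all $n$ experiments. Examples are two measurements of one quantity, or measurements of $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$, as for idealized proton, neutron and deuteron targets. We claim that

$$\kappa=\Big\lceil\frac{nr}{n-1}\Big\rceil. \tag{24}$$

On a generic $Y_u$ we have $y_i=\rho_i(z-a_i)$ with distinct $a_i$. For $k\le2r$ the hidden monomials are just the powers $(z-a_i)^j$, $r<j\le k$, up to constant factors.

We use the classical fact that the powers $(z-a_i)^j$ with $D-e<j\le D$ span a space of dimension $\min(ne,D+1)$. To see it, associate to a functional $\Phi$ on polynomials of degree at most $D$ the polynomial $a\mapsto\Phi((z-a)^D)$. This is a bijection, and $\Phi$ annihilates the powers exactly when its polynomial vanishes to order $e$ at every $a_i$.

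Take $e=k-r$. If $ne\ge k$, the first derivatives of the hidden monomials span all polynomials of degree below $k$, including $1$. If $ne<k$, their second derivatives are linearly independent, so no nonzero combination is affine. Thus $\kappa$ is the least $k$ with $n(k-r)\ge k$. This is at most $2r$, and equals Eq. (24).

Here we can also identify the exceptional uncertainties. We have $\rho\cdot w=U/\Psi$, where $U$ and $\Psi=\sum_i\rho_i^2v_i$ are now polynomials of degree at most two in $\theta$. The denominator is a positive constant plus a positive definite form, so it is prime over the reals and divides no nonzero homogeneous polynomial. Writing $P=P_1\rho$, we find as in Eq. (18)

$$\Psi^{l+1}J\equiv(-1)^l\,l!\;U\,P_1(\nabla_\theta\Psi)\pmod\Psi .$$

Since $P_1(\nabla_\theta\Psi)$ is nonzero and homogeneous, $J\equiv0$ only if $\Psi$ divides $U$, that is, only if $w$ is constant.

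Constant weights must satisfy $\sum_i\rho_iw_i(\sigma_i^2+s_i^2t_i^2)\equiv0$. For $n\ge3$ the quadratic forms $t_i^2$ are linearly independent, so there are no exceptions. For two measurements of one quantity the only exception is $\sigma_1/s_1=\sigma_2/s_2$.

### 6.2 More than one check

Suppose that the design is in *general position*, meaning that any $p$ rows are independent. Every nonzero check then involves at least $p+1$ experiments, and every set of $p+1$ experiments is the support of a check. These checks span, and the design is connected. A spare check must leave out at least $p$ experiments. By Lemma 1,

$$\kappa=\infty\iff n\ge2p+1. \tag{25}$$

We can also decide when $\kappa$ takes its smallest value. For generic $(A,u)$, the $y_i$ are generic affine functions of $z\in\mathbb R^d$, up to a change of coordinates. The $(r+1)$th powers of affine functions span the polynomials of degree at most $r+1$, a space of dimension $M=\binom{d+r+1}{r+1}$. Choosing them one at a time shows that $n$ generic powers have maximal rank in any given quotient. Their ranks modulo constants and modulo affine functions are therefore $\min(n,M-1)$ and $\min(n,M-1-d)$. So for generic designs

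$$\kappa=r+1\iff n\ge\binom{d+r+1}{r+1}-d. \tag{26}$$

The results for $r=2$ are collected in Table 1.

| Fit | Uncertainties | Least bias |
|---|---|---|
| One quantity, $n=2$ | $\sigma_1/s_1\ne\sigma_2/s_2$ | $\Delta^4$ |
| One quantity, $n\ge3$ | any | $0$ |
| One check, involving all $n\ge3$ experiments | any | $\Delta^3$ |
| General position, $n\ge2p+1$ | any | $0$ |
| Generic design, $n\le2p$ and $n<\binom{d+3}{3}-d$ | generic | $\Delta^\kappa$, $4\le\kappa<\infty$ |
| Generic design, $n\ge\binom{d+3}{3}-d$ | generic | $\Delta^3$ |

*Table 1. The exact order of $B_\eta(\Delta)$ for small fixed $\eta$, when only the means and variances of the normalizations are known. Here $d=n-p\ge1$. Wherever the entry is $\Delta^3$, the $t_0$-method has the optimal order.*

## 7 Application to Large Data Sets

### 7.1 Many bins

A small bias matters when many results are added, as in a sum rule. Consider $K$ independent copies of Eq. (1), which we call bins. Each has its own $\theta^j\in\Theta$, its own normalizations and its own admissible law. We wish to determine $\sum_jg\cdot\theta^j$, whose $t_0$ variance is

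$$V_K=\Delta^2\sum_jV(\theta^j).$$

We allow any function of all the data, and impose no condition on its bias. Failures of efficiency with many parameters go back to Neyman and Scott [16]; a general connection with bias–variance trade-offs is developed in [17].

**Theorem 3.** *Assume the hypotheses of Theorem 2(b).*

*(a) If $\Delta\to0$ and $K\Delta^{2\kappa-2}\to0$, then for every $\eta>0$ there is eventually a method with ${\rm MSE}\le(1+\eta)V_K$ for all parameters and laws.*

*(b) There are $\eta_1,C_4>0$ such that, for small $\Delta$ and $K\Delta^{2\kappa-2}\ge C_4$, every method has ${\rm MSE}>(1+\eta_1)V_K$ for some parameters and laws.*

*Proof.* For (a), sum the $(\eta/2)$-efficient methods of Theorem 2(a) over the bins. The variance is at most $(1+\eta/2)V_K$, and the squared bias is $O(K^2\Delta^{2\kappa})=o(V_K)$.

For (b), suppose that $f_K$ always has ${\rm MSE}\le(1+\eta_1)V_K$. By convexity we may take it to be symmetric in the bins. Write $\mu_\Delta=a(\mu_+-\mu_-)$ in Lemma 2, with probability measures $\mu_\pm$ and $0\le a\le C_3$. Let $\pi_0$ be the density $\pi$ combined with Gaussian normalizations. Draw the pairs $(\theta^j,\nu^j)$ independently from

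$$(1-\epsilon)\pi_0+\epsilon\,[\tau\mu_++(1-\tau)\mu_-],\qquad0\le\tau\le1.$$

Let $\mathcal E=f_K-\sum_jg\cdot\theta^j$, and let $M(\tau)$ be its mean. By assumption $|M(\tau)|\le C\Delta\sqrt K$. Define a method for a single bin by

$$f_\tau(m)=\Big\langle f_K-\sum_{j\ge2}g\cdot\theta^j\ \Big|\ m^1=m\Big\rangle-M(\tau).$$

It has finite MSE by Jensen's inequality. The errors $f_\tau(m^j)-g\cdot\theta^j$ are the conditional means of $\mathcal E-M$ given the parameters, law and data of bin $j$. They are independent and centred, so Bessel's inequality gives

$$K\big\langle(f_\tau(m^1)-g\cdot\theta^1)^2\big\rangle\le\langle\mathcal E^2\rangle\le(1+\eta_1)K\Delta^2\Big(\int\pi V+C\epsilon\Big).$$

The left side is at least $K(1-\epsilon)\int\pi\,{\rm MSE}_0(f_\tau)$. For small fixed $\epsilon,\eta_1$ and small $\Delta$, the first term on the right of Eq. (13) is thus at most $1/4$ for every $f_\tau$. Differentiating the product measure, we find

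$$M'(\tau)=K\epsilon\int\beta_{f_\tau}\,d(\mu_+-\mu_-)\ge\frac{K\epsilon\Delta^\kappa}{4C_3}.$$

Integration over $\tau$ gives $K\Delta^\kappa\le C'\Delta\sqrt K$, which is impossible if $C_4$ is large enough. ∎

Consider one quantity per bin, with $r=2$ and generic uncertainties. By Eq. (5), the $t_0$-method fails to attain its own variance uniformly once $K\gg\Delta^{-4}$. With two experiments per bin, the best method extends this range to $K\sim\Delta^{-6}$ and no further. With three, Eq. (6) works for every $K$.

### 7.2 Many points per experiment

Now let experiment $i$ measure a vector $t_i=A_i\theta$, with $A_i\neq0$ and a single normalization $N_i$. Its additive Gaussian errors have positive definite covariance $\Delta^2{\rm cov}_i$. The full matrix $A$ still has rank $p$. Equations (2) and (3) apply with the blocks $v_i={\rm cov}_i+s_i^2t_it_i^T$.

The relevant object is the space of rescalings of the data sets which can be absorbed into the parameters:

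$$\Lambda(\theta)=\{x\in\mathbb R^n:(x_1t_1,\dots,x_nt_n)\in{\rm range}\,A\}.$$

For generic $\theta$ it has constant dimension, and a basis given by the columns of a polynomial matrix $\hat A(\theta)$. We call this the *reduced design*. The ranks which define its bias exponent are generically constant in $(\theta,u)$, so the exponent has the same value $\kappa$ for almost all $\theta$.

**Theorem 4.** *For almost every $\theta^*$ the following hold.*

*(a) For each finite $k$ with $3\le k\le\kappa$, there is a ball $\Theta$ about $\theta^*$ on which $B_\eta(\Delta)=O(\Delta^k)$ for every $\eta>0$.*

*(b) If $\kappa<\infty$, $\hat A(\theta^*)$ is connected and the uncertainties are generic, then on any ball about $\theta^*$ we have $B_\eta(\Delta)\ge c_0\Delta^\kappa$ for small $\eta$ and $\Delta$, with $c_0>0$.*

*Proof of (a).* Near $t^*=A\theta^*$, write the vector for data set $i$ as $x_i\omega_i$. Here the size $x_i$ is a fixed linear form equal to one at $t_i^*$, and $\omega_i$ is the shape. The differential of the map from $\theta$ to the shapes has kernel isomorphic to $\Lambda(\theta)$. It therefore has constant rank, and its local image is a manifold $\Omega$, with a smooth section $\theta(\omega)$.

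The predictions with shape $\omega$ have sizes $x=\hat A_\omega\vartheta$, where $\hat A_\omega$ is $\hat A(\theta(\omega))$ with its rows rescaled. This rescaling changes none of the ranks. We use $(\omega,\vartheta)$ as coordinates for $\theta$.

For almost every $\theta^*$, the ranks at degree $k-1$ are constant near $(\theta^*,u^*)$ for some $u^*$. The linear equations for the coefficients in Eq. (20) then have constant rank, and a solution smooth in $\omega$. We may multiply the resulting functions by any smooth $h(\omega)$, since this commutes with $x$-derivatives. The products $h(\omega)e^{u\cdot\vartheta}$, with $u$ near $u^*$, span a dense subspace of $C(\Theta)$. Also, the vector with components $\omega_i\cdot(w_i-w_i^0)$ is a check for $\hat A_\omega$.

Section 5.1 thus gives a function $F$ on the manifold $\{\omega\in\Omega\}$ which satisfies Eq. (19) for derivatives in $x$. The tangent space of this manifold is spanned by the $x$-directions and the range of $A$, and on the latter $dF$ agrees with $w$ exactly. Extend $F$ linearly in transverse coordinates, with the transverse derivatives prescribed by $w$, and cut it off. Since $N_i$ rescales only $x_i$, Sect. 5.2 applies unchanged.

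*Proof of (b).* Restrict $G$ to true values $x_it_i^*$, and the parameters to those with $x=\hat A(\theta^*)\vartheta$. Equations (15) and (16) hold in these variables, with the weights replaced by $W_i=t_i^*\cdot w_i$. Two points need attention.

First, Eq. (14) holds for the full gradient, but involves derivatives of $\beta_0$ in all directions. We may assume $\sup|\beta|\le\Delta^3$, since otherwise there is nothing to prove. Second derivatives of the Gaussian density, divided by the density, have $L^2$ norm $O(\Delta^{-2})$. By Cauchy–Schwarz and efficiency, $\nabla^2\beta_0=O(\Delta^{-1})$. A difference quotient with step $\Delta^2$ gives $\nabla\beta_0=O(\Delta)$ on any smaller ball. Equation (14) now gives $|b-w|^2\le C(\eta+\Delta)$ there, and Eq. (16) becomes

$$1\le C\sqrt{\eta+\Delta}+C\Delta^{-\kappa}\sup|\beta|.$$

Second, we need $J=P(\partial_\vartheta)\cdot W\not\equiv0$. It is rational in the uncertainties, so one example suffices. Take ${\rm cov}_i=\sigma_i^2t_i^*t_i^{*T}+\epsilon\mathbf 1$. Then $W$ minimizes

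$$\epsilon\,Q(W)+\sum_i(\sigma_i^2+s_i^2x_i^2)W_i^2\qquad\text{subject to}\qquad\hat A(\theta^*)^TW=\hat g .$$

Here $Q(W)$ is the least squared norm of a full weight vector producing $W$, a fixed quadratic function, and $\hat g\cdot\vartheta=g\cdot\theta$. We have $\hat g\ne0$ whenever $g\cdot\theta^*\ne0$. As $\epsilon\to0$, $W$ converges with all derivatives to the weights of the single-point problem for $\hat A(\theta^*)$. Lemma 3 supplies the example. ∎

For instance, suppose that the shapes of the data sets determine $\theta$ up to an overall scale, as happens when all the experiments measure the same distribution. Then $\Lambda$ is spanned by $(1,\dots,1)$. Two data sets of any size generically have least bias of order $\Delta^{2r}$. With three or more, the bias can locally be reduced below any power of $\Delta$.

## 8 Conclusions

We have determined how far the bias of the $t_0$-method can be reduced in linear fits while keeping nearly the same precision. For connected single-point fits with generic uncertainties and small errors, exact unbiasedness is possible precisely when the spare checks span, and it is then obtained by estimating weights from independent experiments. In all other such fits the least bias has exact order $\Delta^\kappa$. With only means and variances known, the $t_0$-method already has the optimal order for measurements of two quantities and their sum. For two measurements of one quantity it can be improved by exactly one power of $\Delta$, and each further moment known to be Gaussian gains two more.

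These biases are very small for a single result with errors of a few percent. They become important in sums over many independent bins, where they decide whether the $t_0$ error can be attained at all.

Our lower bounds rely on ignorance of the higher moments, and do not apply if the normalizations are known to be exactly Gaussian. The constants depend on the design, and we have no closed formula for $\kappa$ in the fifth row of Table 1. Nonlinear parametrizations, such as those used for parton distributions, and errors correlated between experiments remain to be treated.
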